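\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\GP{\mathcal{GP}}
\def\Pos{\mathcal P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Replicas of a positive function]
{Which generalized positive functions are replicas of a given
positive function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz showed that multiplication by a signature matrix
turns the cone of passive realizations of positive functions into a cone
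of realizations of generalized positive functions, a ``replica'' of the
first. We determine which pairs of \emph{functions} are related in this
way, for complex $p\times p$-valued rational functions analytic at
infinity and realizations which need not be minimal. If $P$ is positive,
$D=P(\infty)$ and $D+D^*$ is positive definite, then every generalized
positive $\Psi$ with $\Psi(\infty)=D$ is a replica of $P$. For general
$D$ the question is decided by a finite reduction at infinity. Whenever
a common realization exists, there is one of dimension at most
$\deg P+\deg\Psi+p+\rank(D+D^*)$, and this bound is attained for all
degrees not smaller than $p$. We also characterize the pairs obtained
from the strict Lyapunov inclusion. This yields an extension theorem for
strictly contractive rational functions on the bidisk, with a linear
bound on the dimension.
\end{abstract}
\maketitle

\section{Introduction}

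The Positive Real Lemma describes two classes of functions by one matrix
inequality. Unless otherwise stated, functions in this work are
$p\times p$-valued, rational and analytic at infinity, and $\deg$ is the
McMillan degree. A function $F$ is \emph{positive}, $F\in\Pos$, if it is
analytic and satisfies $F(s)+F(s)^*\geq0$ in the open right half plane.
It is \emph{generalized positive}, $F\in\GP$, if this inequality holds
on $i\R$, away from the poles. For a non-singular Hermitian $H$ put
\[
\overline{\mathbb L}(H)=\{L: HL+L^*H\geq0\},\qquad
{\mathbb L}(H)=\{L: HL+L^*H>0\}.
\]
We use the lemma in the following form, see \cite{AM}, \cite{DDGK} and
\cite[Lemma 1.1]{AL}.

\begin{lemma}\label{PRL}
Let $F(s)=C(sI_n-A)^{-1}B+D$ be a minimal realization, and let
$L=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Then
$F\in\GP$ if and only if $L\in\overline{\mathbb L}(\diag\{\hat H,I_p\})$
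for some non-singular Hermitian $\hat H$. If $F\in\Pos$, one can take
$\hat H<0$.
\end{lemma}

Alpay and Lewkowicz \cite[Section 7]{AL} observed that, after a change
of coordinates, all these cones are copies of a single one. Let
$J=\diag\{I_\nu,-I_{n-\nu}\}$. Then $L\mapsto\diag\{J,I_p\}L$ is a
bijection from $\overline{\mathbb L}(\diag\{-I_n,I_p\})$ onto
$\overline{\mathbb L}(\diag\{-J,I_p\})$. Thus each $L$ in the first
cone, minimal or not, produces two functions,
\begin{equation}\label{pair}
P(s)=C(sI-A)^{-1}B+D\in\Pos,\qquad \Psi(s)=C(sJ-A)^{-1}B+D\in\GP .
\end{equation}
They accordingly described $\GP$ as a union of replicas of $\Pos$.
Borrowing their term, we call $\Psi$ a \emph{replica of $P$, in
dimension $n$}, if \eqref{pair} holds for some such $L$ and $J$. In
network language, $P$ is the impedance of a passive network, and $\Psi$
is the impedance of the same network once some of its reactive elements
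have been made negative.

The correspondence is one-to-one between matrices, but a function has
many realizations. We therefore ask:
\begin{center}
\emph{Which functions are replicas of a given $P$, and in what
dimension?}
\end{center}
One might expect $\Psi$ to inherit something of the poles, the degree or
the size of $P$. It turns out that all obstructions are located at
infinity. Write
\[
F(s)=F(\infty)+s^{-1}R_F+O(s^{-2}).
\]

\begin{theorem}\label{Main}
Let $P\in\Pos$ and $\Psi\in\GP$ have degrees $q_1$ and $q_2$. Put
$D=P(\infty)$ and $\rho=\rank(D+D^*)$.
\begin{itemize}
\item[(I)] If $\Psi$ is a replica of $P$, then $\Psi(\infty)=D$ and
\begin{equation}\label{ineq}
|u^*R_\Psi u|\leq u^*R_Pu,\qquad u\in\ker(D+D^*).
\end{equation}
\item[(II)] If $\Psi(\infty)=D$ and \eqref{ineq} is strict for $u\neq0$,
then $\Psi$ is a replica of $P$. In particular, when $D+D^*>0$, the
replicas of $P$ are all the $\Psi\in\GP$ with $\Psi(\infty)=D$.
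\item[(III)] If $\Psi$ is a replica of $P$, it is one in dimension at
most $q_1+q_2+p+\rho$.
\item[(IV)] For all $p\geq1$, $0\leq\rho\leq p$ and $q_1,q_2\geq p$,
there is a pair with these parameters for which the least such dimension
is $q_1+q_2+p+\rho$.
\end{itemize}
\end{theorem}

The case of equality in \eqref{ineq} is settled in Theorem
\ref{Algorithm}, by at most $p+\min(q_1,q_2)$ explicit reduction steps.
This completes the characterization.

The realizations behind Theorem \ref{Main} may have hidden modes at
$s=0$. Such modes are excluded if we work in the open cone. Call $\Psi$
a \emph{strict replica} of $P$ if \eqref{pair} holds with
$L\in{\mathbb L}(\diag\{-I_n,I_p\})$. Only one new relation between the
two functions then appears.

\begin{theorem}\label{Strict}
Let $P\in\Pos$ and $\Psi\in\GP$ have degrees $q_1$ and $q_2$. Then
$\Psi$ is a strict replica of $P$ if and only if both functions are
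analytic, with positive definite Hermitian part, at every point of
$i\R\cup\{\infty\}$, and
\[
P(0)=\Psi(0),\qquad P(\infty)=\Psi(\infty).
\]
In this case a dimension of at most $q_1+q_2+13p$ suffices.
\end{theorem}

The work is arranged as follows. Related results are discussed in
Section \ref{Sec:2}. Section \ref{Sec:3} fixes the notation and proves
part (I) of Theorem \ref{Main}. In Section \ref{Sec:4} we solve a
non-symmetric Riccati equation and deduce part (II). Section \ref{Sec:5}
treats the case of equality and part (III), and Section \ref{Sec:6}
proves part (IV). Theorem \ref{Strict} and its application to the bidisk
occupy Section \ref{Sec:7}. Some remaining questions are listed in
Section \ref{Sec:8}.

\section{A historical perspective}\label{Sec:2}

The generalized Positive Real Lemma is due to Anderson and Moore
\cite{AM}, and its system matrix form appears in \cite{DDGK}. The cones
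of realizations in \cite{AL} were studied further in \cite{AL2} and
\cite{Le}. These works concern the structure of the cones. We are not
aware of an earlier description of the pairs \eqref{pair}.

A result of a similar spirit is known in model order reduction. For
scalar strictly proper systems, any model of lower order can be obtained
from a given one by projection \cite{GVV}; see also \cite{VV}. There the
projection is oblique and passivity plays no role. In Proposition
\ref{Embed} the projection is orthogonal, both realizations are passive,
and the rank of a coupling block is controlled.

The two functions in \eqref{pair} are the restrictions of
$C(\diag\{s_1I_\nu,s_2I_{n-\nu}\}-A)^{-1}B+D$ to the lines
$s_2=\pm s_1$. After a Cayley transform, this is a realization on the
bidisk in the sense of Agler \cite{Ag}, and the lines become the curves
$w=z$ and $zw=1$. Norm preserving extension from subsets of the open
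bidisk was studied in \cite{AMc}. The curve $zw=1$, however, meets the
closed bidisk only in the torus. Interpolation on such sets is
classically done with peak functions \cite[Chapter 6]{Ru}, a method in
which the degree depends on how far the data are from having norm one.
Rational inner functions with prescribed level curves were constructed
in \cite[Section 6]{BPS}. The fact that $\Psi(0)$ may differ from $P(0)$
reflects a phenomenon noted in \cite[Section 6]{AMY}: at a singular
point, the limit of a rational inner function along a curve in the torus
depends on the curve.

Several of our tools are classical. The fixed point argument in Section
\ref{Sec:4} is modelled on the proofs of existence of invariant
semidefinite subspaces, see \cite{Fan}. The positive semidefinite
completions are the standard central ones, see \cite{DG}. The reduction
in Section \ref{Sec:5} is the extraction of a reactive element
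\cite{AV}, applied to two functions at once. The last step in Section
\ref{Sec:7} is a version of the lurking isometry argument of \cite{Ag}.

\section{Accretive realizations and the necessity part}\label{Sec:3}

We call matrices in $\overline{\mathbb L}(I)$ \emph{accretive}, and
those in ${\mathbb L}(I)$ \emph{strictly accretive}. For a non-singular
Hermitian $E\in\C^{n\times n}$ write
\[
M=\begin{pmatrix}a&b\\c&D\end{pmatrix},\qquad
F_{M,E}(s)=D-c(sE+a)^{-1}b,\qquad \Delta=D+D^*.
\]
The blocks of $M_j$ are denoted by $a_j,b_j,c_j$, and its state
dimension by $n_j$. For any matrix $X$ we put
$\tilde X=\diag\{X,I_p\}$. A \emph{symmetry} is a Hermitian involution.

The congruence $(M,E)\mapsto(\tilde V^*M\tilde V,V^*EV)$, with $V$
non-singular, does not change $F_{M,E}$. Taking
$M=\diag\{-I_n,I_p\}L$, we see that $\Psi$ is a (strict) replica of $P$
exactly when
\[
P=F_{M,I},\qquad \Psi=F_{M,J}
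\]
for a (strictly) accretive $M$ and a symmetry $J$.

Let $M$ be accretive and $F=F_{M,E}$. With $X(s)=(sE+a)^{-1}b$ one has
$M\binom{-X(s)}{I}=\binom{sEX(s)}{F(s)}$. Hence, with
$W(s)=(M+M^*)^{1/2}\binom{-X(s)}{I}$,
\begin{equation}\label{kernel}
F(s)+F(w)^*=(s+\bar w)X(w)^*EX(s)+W(w)^*W(s).
\end{equation}

\begin{observation}\label{Basic}
Let $M$ be accretive and $F=F_{M,E}$.
\begin{itemize}
\item[(i)] $F\in\GP$, and $F\in\Pos$ if $E>0$. Conversely, every
$F\in\GP$ is of this form with $n=\deg F$ and $E$ a symmetry, and with
$E=I$ if $F\in\Pos$.
\item[(ii)] If $\Delta u=0$, then $(b+c^*)u=0$. If $(b+c^*)u=0$, then
$u^*R_Fu=(bu)^*E^{-1}bu$.
\item[(iii)] If $M\tilde X=\tilde YM_2$ and $EX=YE_2$ for constant
matrices $X,Y$, then $F=F_{M_2,E_2}$.
\end{itemize}
\end{observation}

\begin{proof}
(i) The first claim follows from \eqref{kernel}. For the converse take
$M=\diag\{\hat H,I_p\}L$ and $E=-\hat H$ in Lemma \ref{PRL}, and apply a
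congruence.

(ii) The form of $M+M^*\geq0$ vanishes at $(0,u)$, so this vector is in
its kernel. Then use $R_F=-cE^{-1}b$.

(iii) We have $(sE+a)X=Y(sE_2+a_2)$, $b=Yb_2$ and $cX=c_2$, and the
blocks $D$ agree.
\end{proof}

If $P=F_{M,I}$ and $\Psi=F_{M,J}$, then by item (ii) the inequality
\eqref{ineq} reads $|(bu)^*Jbu|\leq\|bu\|^2$. This proves part (I) of
Theorem \ref{Main}.

We shall twice enlarge a realization by unobservable states, as follows.

\begin{lemma}\label{Border}
Let $M$ be accretive, let $Z$ have $p$ rows, and put
\[
M^Z=\begin{pmatrix}a&0&b\\Z^*(b^*+c)&Z^*\Delta Z&Z^*\Delta\\c&0&D
\end{pmatrix}.
\]
Then $M^Z$ is accretive and $F_{M^Z,\diag\{E,I\}}=F_{M,E}$. If $M$ is
strictly accretive and $Z=I_p$, then $M^Z$ is strictly accretive.
\end{lemma}

\begin{proof}
The form of $M^Z+(M^Z)^*$ at $(x,x',u)$ equals the form of $M+M^*$ at
$(x,u+Zx')$, plus $(Zx')^*\Delta Zx'$. The new states affect neither the
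old states nor the output.
\end{proof}

Finally, given a subspace $\mathcal E\subset\C^m$ with orthogonal
projection $\Pi$, define a symmetry on $\mathcal E\oplus\C^m$ by
\begin{equation}\label{swap}
J_{\mathcal E}(w,x)=(\Pi x,\;w+x-\Pi x).
\end{equation}
It interchanges the two copies of $\mathcal E$.

\section{Sufficiency and a Riccati equation}\label{Sec:4}

We first place one realization, unchanged, in the corner of a
realization of another function. The bound on the rank of the block $N$
below is what leads to the sharp dimension.

\begin{proposition}\label{Embed}
Let $M_1,M_2$ be accretive, with the same block $D$, and assume that
$b_1^*b_1>b_2^*b_2$. Then for some $m\leq n_1$ there is an accretive
matrix
\[
M'=\begin{pmatrix}*&N\\ *&M_2\end{pmatrix}\quad\text{on }
\C^m\oplus\C^{n_2+p}
\]
with $\rank N\leq p$ and $F_{M',I}=F_{M_1,I}$.
\end{proposition}

\begin{proof}
Put $v_j=b_j^*+c_j$ and $\gamma=v_1^*\Delta^\dagger v_2$, where
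$\dagger$ is the Moore--Penrose inverse. Then
\[
Q=\begin{pmatrix}a_1+a_1^*&\gamma&v_1^*\\
\gamma^*&a_2+a_2^*&v_2^*\\v_1&v_2&\Delta\end{pmatrix}\geq0 .
\]
Indeed, $\ran v_j\subset\ran\Delta$, and the Schur complement of
$\Delta$ is block diagonal, with blocks
$a_j+a_j^*-v_j^*\Delta^\dagger v_j\geq0$.

\emph{Step 1.} We claim that there are matrices $T$ and $K$ with
\begin{equation}\label{Riccati}
\|T\|\leq1,\qquad T^*b_1=b_2,\qquad
\gamma-a_1^*T-Ta_2=(b_1-Tb_2)K.
\end{equation}
Let $\mathcal A=\{T\in\C^{n_1\times n_2}:T^*b_1=b_2\}$ and
$\mathcal B=\{T\in\mathcal A:\|T\|\leq1\}$. By assumption,
$T_0=b_1(b_1^*b_1)^{-1}b_2^*\in\mathcal A$ has norm less than one. For
$T\in\mathcal A$,
\begin{equation}\label{defect}
b_1-Tb_2=(I-TT^*)b_1,\qquad
b_1^*(b_1-Tb_2)=b_1^*b_1-b_2^*b_2=:\Lambda>0 .
\end{equation}
Define
\begin{align*}
K(T)&=\Lambda^{-1}b_1^*(\gamma-a_1^*T-Ta_2),\\
\mathcal F(T)&=a_1^*T+Ta_2-\gamma+(b_1-Tb_2)K(T).
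\end{align*}
Then $b_1^*\mathcal F(T)=0$, so $T-\mathcal F(T)\in\mathcal A$. Let $r$
be the radial retraction of $\mathcal A$ onto $\mathcal B$ with center
$T_0$. By Brouwer's theorem, $T=r(T-\mathcal F(T))$ for some
$T\in\mathcal B$.

Suppose that $\mathcal F(T)\neq0$. Then $\|T\|=1$ and
$\mathcal F(T)=-t(T-T_0)$ with $t>0$. Choose unit vectors with
$Tx_2=x_1$ and $T^*x_1=x_2$. On the one hand,
\[
\re x_1^*\mathcal F(T)x_2=-t(1-\re x_1^*T_0x_2)<0 .
\]
On the other hand $x_1^*(b_1-Tb_2)=0$ by \eqref{defect}, and therefore
\[
2\re x_1^*\mathcal F(T)x_2=z^*Qz\geq0,\qquad z=(x_1,-x_2,0).
\]
This contradiction shows that $\mathcal F(T)=0$, which gives
\eqref{Riccati}.

\emph{Step 2.} Write $I-TT^*=S^*S$, where $S$ has full row rank
$m\leq n_1$, and put
\[
M_0=\begin{pmatrix}a_1&\gamma-a_1^*T&b_1\\T^*a_1&a_2&b_2\\c_1&c_2&D
\end{pmatrix},\qquad
G=\begin{pmatrix}S&0&0\\T^*&I&0\\0&0&I\end{pmatrix}.
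\]
Then $M_0+M_0^*=Q$ and $G$ is surjective. A vector in $\ker G$ has the
form $z=(x_1,-x_2,0)$ with $T^*x_1=x_2$ and $Tx_2=x_1$. By
\eqref{Riccati} and \eqref{defect},
\[
z^*M_0=\bigl(0,\;x_1^*(b_1-Tb_2)K,\;x_1^*(b_1-Tb_2)\bigr)=0 .
\]
Hence $z^*Qz=0$, so $Qz=0$, and thus $M_0z=0$ as well. It follows that
$M_0=G^*M'G$ for a unique $M'$, and this $M'$ is accretive.

Let $X=\binom{S}{T^*}$. The first and third block columns of $G$ form
$\tilde X$, and those of $M_0$ form $G^*\tilde XM_1$. As $G^*$ is
injective, $M'\tilde X=\tilde XM_1$. So $F_{M',I}=F_{M_1,I}$ by
Observation \ref{Basic}(iii).

Let $N=Sb_1\begin{pmatrix}K&I_p\end{pmatrix}$. By \eqref{Riccati} and
\eqref{defect}, the last two block columns of $M_0$ form
$G^*\binom{N}{M_2}$. Hence the last two block columns of $M'$ form
$\binom{N}{M_2}$.
\end{proof}

Next we choose a symmetry which holds the first $m$ states at zero.

\begin{lemma}\label{Freeze}
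Under the assumptions of Proposition \ref{Embed}, and for every symmetry
$J_2$, the function $F_{M_2,J_2}$ is a replica of $F_{M_1,I}$ in
dimension at most $n_1+n_2+p$.
\end{lemma}

\begin{proof}
Let $\mathcal E=\ran N\subset\C^m$. On the state space
$\mathcal E\oplus\C^m\oplus\C^{n_2}$ take $M=\diag\{0,M'\}$ and
$J=\diag\{J_{\mathcal E},J_2\}$, see \eqref{swap}. Clearly
$F_{M,I}=F_{M',I}$. Given $u\in\C^p$, put
\[
x_2=-(sJ_2+a_2)^{-1}b_2u,\qquad w=-s^{-1}N\binom{x_2}{u},\qquad
x=(w,0,x_2).
\]
Then $Jx=(0,w,J_2x_2)$, so $(sJ+a)x+bu=0$. Hence
$F_{M,J}(s)u=c_2x_2+Du=F_{M_2,J_2}(s)u$.
\end{proof}

Call a pair $P\in\Pos$, $\Psi\in\GP$ \emph{admissible} if
$P(\infty)=\Psi(\infty)$ and \eqref{ineq} holds. Call it \emph{regular}
if in addition \eqref{ineq} is strict for $u\neq0$. The following
contains part (II) of Theorem \ref{Main}.

\begin{proposition}\label{Regular}
If $(P,\Psi)$ is regular, then $\Psi$ is a replica of $P$ in dimension
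at most $q_1+q_2+p+\rho$.
\end{proposition}

\begin{proof}
Write $P=F_{M_1,I}$ and $\Psi=F_{M_2,J_2}$, with $M_j$ accretive and
$n_j=q_j$. By Observation \ref{Basic}(ii),
\[
|(b_2u)^*J_2b_2u|<\|b_1u\|^2,\qquad 0\neq u\in\ker\Delta .
\]
So $\ker\Delta$ has a basis $u_i$ such that the vectors $b_1u_i$ are
orthonormal, and the vectors $x_i=b_2u_i$ satisfy
$x_i^*J_2x_k=\mu_i\delta_{ik}$ with $|\mu_i|<1$.

We now change the coordinates of $M_2$. In the indefinite inner product
given by $J_2$, the $x_i$ with $\mu_i\neq0$ span a non-degenerate
subspace. The other $x_i$ span a neutral subspace of its orthogonal
complement. Let $z_l$ be a basis of this neutral subspace, and choose
$z'_l$ in the same complement with $z_l^*J_2z'_k=\delta_{lk}$ and
$(z'_l)^*J_2z'_k=0$. For $t>0$ the vectors
\[
|\mu_i|^{-1/2}x_i\quad(\mu_i\neq0),\qquad (tz_l\pm t^{-1}z'_l)/\sqrt2
\]
are $J_2$-orthonormal. Hence they are among the columns of a matrix $V$
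with $V^*J_2V=J_2$. The ordinary Gram matrix of the vectors $V^{-1}x_i$
is $\diag\{|\mu_i|\}+O(t^{-2})$, which is less than $I$ for large $t$.
Congruence by $(V^*)^{-1}$ preserves $J_2$ and replaces $b_2$ by
$V^{-1}b_2$. We may thus assume that the form of $b_1^*b_1-b_2^*b_2$ is
positive definite on $\ker\Delta$.

Consequently $b_1^*b_1+\lambda^2\Delta^2>b_2^*b_2$ for large $\lambda$.
Apply Lemma \ref{Border} to $M_1$, with $Z$ equal to $\lambda$ times an
isometry of $\C^\rho$ onto $\ran\Delta$. This adds $\rho$ states and
replaces $b_1^*b_1$ by $b_1^*b_1+\lambda^2\Delta^2$. Lemma \ref{Freeze}
now applies.
\end{proof}

\begin{example}
Even a constant has non-trivial replicas. Take
\[
M=\begin{pmatrix}0&0&0&0\\0&1&0&1\\0&0&1&1\\0&-1&1&1\end{pmatrix},
\qquad J=\begin{pmatrix}0&1&0\\1&0&0\\0&0&-1\end{pmatrix}.
\]
Then $M$ is accretive and $F_{M,I}\equiv1$, while
$F_{M,J}(s)=\frac{s}{s-1}$ is the unstable function $\psi_\beta$ of
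\cite[Example 5.1]{AL}.
\end{example}

\section{The case of equality -- a reduction at infinity}\label{Sec:5}

Let $(P,\Psi)$ be admissible but not regular, and choose $u\neq0$ giving
equality in \eqref{ineq}. We may apply to both functions a map
$F\mapsto U^*FU+S$, with $U$ non-singular and $S$ skew-Hermitian. This
preserves the classes, the degrees, $\rho$, and the replica relation
with its dimension. We may therefore assume that $u$ is the first unit
vector, that $D=\diag\{0,D'\}$, and that one of two cases holds:
\begin{itemize}
\item[(a)] $u^*R_Pu=u^*R_\Psi u=0$;
\item[(b)] $u^*R_Pu=1$ and $u^*R_\Psi u=\epsilon\in\{1,-1\}$.
\end{itemize}
In case (a), the \emph{reduced pair} is obtained by deleting the first
row and column of both functions. In case (b), it is
$(\mathcal R_1P,\mathcal R_\epsilon\Psi)$, where for scalar $f$
\[
\mathcal R_\epsilon\begin{pmatrix}f&g\\h&k\end{pmatrix}
=\begin{pmatrix}1/f-\epsilon s&g/f\\-h/f&k-hg/f\end{pmatrix}.
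\]

\begin{lemma}\label{Reduce}
Let $(P',\Psi')$ be the reduced pair. Then $P'\in\Pos$ and
$\Psi'\in\GP$, and both are analytic at infinity.

In case {\rm(a)}, $\Psi$ is a replica of $P$ in dimension $n$ if and
only if the first rows and columns of $P$ and $\Psi$ vanish identically,
and $\Psi'$ is a replica of $P'$ in dimension $n$.

In case {\rm(b)}, $\Psi$ is a replica of $P$ in dimension $n$ if and
only if $\Psi'$ is a replica of $P'$ in dimension $n-1$. Moreover, both
degrees drop by at least one, and $\rho$ increases by at most one.
\end{lemma}

\begin{proof}
(a) The first assertion is clear. In a common realization, Observation
\ref{Basic}(ii) gives $bu=0$ and $u^*c=0$. So the row and the column of
$M$ belonging to the first port vanish, and can be deleted. Conversely,
a zero row and column can be inserted.

(b) Let $M$ be accretive, and let $F=F_{M,E}$ satisfy $F(\infty)=D$ and
$u^*R_Fu=\epsilon$. Then $(bu)^*E^{-1}bu=\epsilon$. Let the first column
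of $V$ be $\epsilon E^{-1}bu$, and let the other columns be an
orthonormal basis of $(bu)^\perp$. After congruence by $V$ we have
$E=\diag\{\epsilon,E'\}$, and $M$ has the first of the forms
\begin{equation}\label{ladder}
M=\begin{pmatrix}a_{11}&a_{12}&1&b_{12}\\a_{21}&a_{22}&0&b_{22}\\
-1&0&0&0\\c_{21}&c_{22}&0&D'\end{pmatrix},\qquad
M'=\begin{pmatrix}a_{22}&a_{21}&b_{22}\\a_{12}&a_{11}&b_{12}\\
c_{22}&c_{21}&D'\end{pmatrix}.
\end{equation}
Here $M'$ has $n-1$ states and $p$ ports, and $M$ is accretive if and
only if $M'$ is. Put $G=F_{M',E'}$. Eliminating the last $n-1$ states of
$M$ shows that $F$ is the Schur complement of the upper left entry in
\[
\begin{pmatrix}\epsilon s+G_{11}&1&G_{12}\\-1&0&0\\G_{21}&0&G_{22}
\end{pmatrix}.
\]
This is equivalent to $G=\mathcal R_\epsilon F$.

Apply this separately to minimal realizations of $P$ (with sign $1$) and
of $\Psi$. We obtain the claims on the classes, the analyticity and the
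degrees. Also, $P'(\infty)+P'(\infty)^*$ is positive semidefinite and
arises from $D'+(D')^*$ by adding one row and column. So its rank is at
most $\rho+1$.

Now let $(M,J)$ be a common realization. Then $\|bu\|=1$ and
$(bu)^*Jbu=\epsilon$, so $Jbu=\epsilon bu$. Hence one unitary $V$ serves
for both $E=I$ and $E=J$, and $M'$ is a common realization of the
reduced pair. Conversely, a common realization $(M',J')$ of the reduced
pair gives, through \eqref{ladder}, the common realization
$(M,\diag\{\epsilon,J'\})$ of $(P,\Psi)$.
\end{proof}

We regard the empty pair, $p=0$, as regular and as a replica in
dimension zero.

\begin{theorem}\label{Algorithm}
Starting from $P\in\Pos$ and $\Psi\in\GP$, repeat the following.
\begin{itemize}
\item[1.] If the pair is not admissible, reject. If it is regular,
accept.
\item[2.] Otherwise normalize it as above. In case {\rm(a)}, reject
unless the first rows and columns of both functions vanish identically.
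\item[3.] Pass to the reduced pair.
\end{itemize}
Whatever choices are made, the procedure stops after at most
$p+\min(q_1,q_2)$ reductions, and it accepts if and only if $\Psi$ is a
replica of $P$. In that case a dimension of at most $q_1+q_2+p+\rho$
suffices.
\end{theorem}

\begin{proof}
Case (a) lowers $p$, case (b) lowers both degrees, and neither raises
any of these numbers. The criterion follows from Lemma \ref{Reduce},
Proposition \ref{Regular} and part (I) of Theorem \ref{Main}. Each
reduction lowers $q_1+q_2+p+\rho$ by at least one, and undoing it costs
at most one state. So the bound of Proposition \ref{Regular} passes back
to the original pair.
\end{proof}

This also proves part (III) of Theorem \ref{Main}. For scalar functions
the procedure compares two continued fractions.

\begin{corollary}
Let $p=1$. Then $\Psi_0$ is a replica of $P_0$ if and only if, for some
$k\geq0$,
\[
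P_{j-1}=i\alpha_j+\frac{\beta_j}{s+P_j},\qquad
\Psi_{j-1}=i\alpha_j+\frac{\beta_j}{\epsilon_js+\Psi_j},\qquad
j=1,\dots,k,
\]
where $\alpha_j\in\R$, $\beta_j>0$, $\epsilon_j=\pm1$, and either
$(P_k,\Psi_k)$ is regular or $P_k$ and $\Psi_k$ are the same imaginary
constant.
\end{corollary}

\begin{example}
We return to \cite[Example 5.1]{AL}. The function $\psi_\delta=-4/s^2$
has $R_{\psi_\delta}=0$. It is thus a replica of every non-zero scalar
positive function vanishing at infinity.

The function $\psi_\alpha=\frac{s-1}{s^2-s-1}$ is a replica of
$\frac{\kappa}{s+1}$ if and only if $\kappa>1$. Indeed, only $\kappa=1$
needs a reduction. The reduced pair is $(1,\frac1{1-s})$, which is not
admissible. In particular, the replica relation is not preserved under
limits.
\end{example}

\section{Sharpness of the bound on the dimension}\label{Sec:6}

We now prove part (IV) of Theorem \ref{Main}. Since $q_1,q_2\geq p$,
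there are non-zero vectors $g_j,h_j\in\C^p$ with
\[
\sum_{j=1}^{q_1}g_jg_j^*=I_p,\qquad
\sum_{j=1}^{q_2}h_jh_j^*=\diag\{2I_\rho,\tfrac12I_{p-\rho}\}.
\]
Put $D=\diag\{I_\rho,0\}$ and
\[
P(s)=D+\sum_{j=1}^{q_1}\frac{g_jg_j^*}{s-ij},\qquad
\Psi(s)=D+\sum_{j=1}^{q_2}\frac{h_jh_j^*}{s+ij}.
\]
This is a regular pair, with degrees $q_1$ and $q_2$.

\begin{proposition}
If this $\Psi$ is a replica of this $P$ in dimension $n$, then
$n\geq q_1+q_2+p+\rho$.
\end{proposition}

\begin{proof}
Let $(M,J)$ be a common realization, and put $\mathcal L=\ker(a+a^*)$.
The form $\sigma(x,y)=y^*(ia)x$ is Hermitian on $\mathcal L$. We bound
the codimension of $\mathcal L$ and the inertia of $\sigma$.

\emph{The codimension of $\mathcal L$ is at least $\rho$.} Since
$M+M^*\geq0$, the matrix $b^*+c$ vanishes on $\mathcal L$. If
$(b+c^*)u=0$, then $u^*R_\Psi u\leq u^*R_Pu$ by Observation
\ref{Basic}(ii). So $b+c^*$ is injective on $\C^\rho\oplus0$, and its
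rank is at least $\rho$.

\emph{The form $\sigma$ has at least $q_2$ negative and $q_1$ positive
squares.} For $F=\Psi$, the identity \eqref{kernel} reads
\[
(s+\bar w)\Bigl(X(w)^*JX(s)-\sum_j
\frac{h_jh_j^*}{(s+ij)(\bar w-ij)}\Bigr)=\Delta-W(w)^*W(s).
\]
Taking $w=s\in i\R$ shows that $W$ has no imaginary poles. Hence the
columns of the residue $y_j$ of $X$ at $-ij$ lie in $\mathcal L$.

The expression in parentheses is rational in $(s,\bar w)$, and its
denominator is a polynomial in $s$ times a polynomial in $\bar w$. The
factor $s+\bar w$ cannot cancel any factor of this denominator. So the
expression is analytic at each point $(s,\bar w)=(-ij,ik)$. Now compare
the coefficients of $(s+ij)^{-1}(\bar w-ik)^{-1}$ in
\[
X(w)^*aX(s)=X(w)^*b-sX(w)^*JX(s).
\]
This gives $y_k^*(ia)y_j=-j\,\delta_{jk}h_jh_j^*$. Thus the $q_2$
vectors $y_jh_j$ are $\sigma$-orthogonal and $\sigma$-negative. The same
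argument for $P$, with $I$ in place of $J$, gives $q_1$ vectors of
$\mathcal L$ which are $\sigma$-orthogonal and $\sigma$-positive.

\emph{The null space of $\sigma$ has dimension at least $p$.} It
contains $\ker a$, which equals $\ker a^*$ because $a$ is accretive. Let
$\Pi$ be the orthogonal projection onto $\ker a$. The residue of $P$ at
zero is $-c\Pi b=b^*\Pi b$, and it vanishes. Hence $\Pi b=0$ and
$P(0)=D-c(a+\Pi)^{-1}b$. By the resolvent identity,
\[
\rank\bigl(\Psi(s)-D+c(sJ+a+\Pi)^{-1}b\bigr)\leq\rank\Pi .
\]
Letting $s\to0$ gives $\rank(\Psi(0)-P(0))\leq\rank\Pi$. But
\[
P(0)-\Psi(0)=i\sum_j j^{-1}g_jg_j^*+i\sum_j j^{-1}h_jh_j^*
\]
is non-singular.

Altogether $\dim\mathcal L\geq q_1+q_2+p$, and the claim follows.
\end{proof}

\section{Replicas and the strict Lyapunov inclusion}\label{Sec:7}

Lemma \ref{Freeze} uses a singular $a$, so the open cone calls for a
different construction. For a strictly accretive $M_j$ write
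$e_j=a_j^{-1}b_j$. In a common realization both systems have the same
input matrix $b$ and the same steady state matrix $a^{-1}b$. We first
prepare two realizations in which these data are compatible, and then
glue them along these data.

\begin{lemma}\label{Prepare}
Let $P,\Psi$ satisfy the conditions of Theorem \ref{Strict}. Then
$P=F_{M_1,I}$ and $\Psi=F_{M_2,J_2}$, where $M_j$ is strictly accretive,
$n_j=q_j+5p$, $J_2$ is a symmetry, and
\begin{equation}\label{match}
c_1e_1=c_2e_2,\qquad b_1^*e_1=b_2^*e_2,\qquad
b_2^*J_2b_2=e_2^*J_2e_2=0 .
\end{equation}
Moreover, with $f=a_2^{-1}J_2e_2$, the matrices $e_1$ and
$\Theta_2=\begin{pmatrix}e_2&J_2b_2&f\end{pmatrix}$ are injective.
\end{lemma}

\begin{proof}
Let $(A,B,C,D)$ be a minimal realization of either function. As $A$ has
no imaginary eigenvalues, $GA+A^*G>0$ for some Hermitian $G$. For small
$\varepsilon>0$, $(A,B,C+\varepsilon B^*G,D-\varepsilon I)$ is a minimal
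realization of a $\GP$ function. Let $\hat H$ be given for it by Lemma
\ref{PRL}, and put $H'=\hat H+\varepsilon G$. Then
\[
\begin{pmatrix}H'A&H'B\\C&D\end{pmatrix}=
\begin{pmatrix}\hat HA&\hat HB\\C+\varepsilon B^*G&D-\varepsilon I
\end{pmatrix}+\varepsilon\begin{pmatrix}GA&GB\\-B^*G&I\end{pmatrix}
\]
is strictly accretive. In particular $H'A+A^*H'>0$, so $H'$ is
non-singular, and it is negative definite when $A$ is stable. After a
congruence we have strictly accretive realizations $(M_1,I)$ and
$(M_2,J_2)$ with $n_j=q_j$.

The first equality in \eqref{match} is just $P(0)=\Psi(0)$. Apply Lemma
\ref{Border} with $Z=I_p$ to both realizations. The new $a^{-1}b$ is
$\binom{e}{e'}$, where $(b^*+c)e+\Delta e'=\Delta$. So the new value of
$b^*e$ is
\[
b^*e+\Delta e'=\Delta-ce ,
\]
and the second equality holds too.

Let $t$ be large, $\lambda_1=t$ and $\lambda_2=1/t$. Define Hermitian
matrices $H_1,H_2$ by
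\[
H_1+H_2=-b_2^*J_2b_2,\qquad
\lambda_1^{-2}H_1+\lambda_2^{-2}H_2=-e_2^*J_2e_2 .
\]
Then $H_1=O(1)$ and $H_2=O(t^{-2})$. Put
\[
\beta_{k,-}=(\|H_k\|+t^{-2})^{1/2}I_p,\qquad
\beta_{k,+}=(H_k+\beta_{k,-}^2)^{1/2}.
\]
For each of the four indices $(k,\pm)$ append $p$ states to \emph{both}
realizations, with a diagonal block $\lambda_kI_p$ in $a$, the block
$\beta_{k,\pm}$ in $b$, and a zero block in $c$. In $J_2$ these states
get the sign $\pm$.

The functions are unchanged, and $b_1^*e_1$ and $b_2^*e_2$ change by the
same amount. The last two equalities in \eqref{match} now hold by the
choice of $H_k$. The Schur complement of the new states in $M_j+M_j^*$
differs from the old matrix by
$\sum\beta_{k,\pm}^2/(2\lambda_k)=O(1/t)$. So both matrices remain
strictly accretive.

The $\beta_{k,\pm}$ are non-singular, so $e_1$ is injective. The block
row $(k,\pm)$ of $\Theta_2$ is
$\pm\beta_{k,\pm}\begin{pmatrix}\mu^{-1}I&I&\mu^{-2}I\end{pmatrix}$ with
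$\mu=\pm\lambda_k$. As $\mu$ takes four distinct values, $\Theta_2$ is
injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Strict}]
Let $M$ be strictly accretive, $E$ a symmetry and $\omega\in\R$. Then
$M+\diag\{i\omega E,0\}$ is strictly accretive. So $i\omega E+a$ is
non-singular, and the Schur complement $F_{M,E}(i\omega)$ is strictly
accretive, as is $D$. The values of $F_{M,E}$ at $0$ and $\infty$ do not
depend on $E$. This proves necessity.

For sufficiency take $M_1,M_2,J_2$ from Lemma \ref{Prepare}, and put
$Q_j=M_j+M_j^*$.

\emph{Step 1: a completion.} Let $V_j=\diag\{e_j,I_p\}$. Then
\begin{equation}\label{MV}
M_jV_j=\begin{pmatrix}b_j&b_j\\c_je_j&D\end{pmatrix}.
\end{equation}
By \eqref{match}, the matrix $Q_0=V_j^*Q_jV_j>0$ does not depend on $j$.
Put
\[
\Gamma=Q_1V_1Q_0^{-1}V_2^*Q_2,\qquad
Q=\begin{pmatrix}Q_1&\Gamma\\ \Gamma^*&Q_2\end{pmatrix}.
\]
Decompose vectors as $z_j=V_jw_j+y_j$ with $V_j^*Q_jy_j=0$. The form of
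$Q$ at $(z_1,z_2)$ is then
\[
(w_1+w_2)^*Q_0(w_1+w_2)+y_1^*Q_1y_1+y_2^*Q_2y_2 .
\]
Thus $Q\geq0$ and $\ker Q=\{(V_1w,-V_2w):w\in\C^{2p}\}$. From
$\Gamma V_2=Q_1V_1$ and $V_1^*\Gamma=V_2^*Q_2$ we get
\[
\Gamma=\begin{pmatrix}\gamma&b_1+c_1^*\\b_2^*+c_2&\Delta\end{pmatrix},
\qquad\gamma e_2=(a_1+a_1^*)e_1,\qquad e_1^*\gamma=e_2^*(a_2+a_2^*),
\]
for a matrix $\gamma$ of rank at most $2p$.

\emph{Step 2: two cross matrices.} Let
$\Theta_1=\begin{pmatrix}e_1&0&(a_1^*)^{-1}\gamma f\end{pmatrix}$. Then
$b_1^*\Theta_1=b_2^*\Theta_2$. In the first two blocks this is
\eqref{match}, and in the third
\[
b_1^*(a_1^*)^{-1}\gamma f=e_1^*\gamma f=e_2^*J_2e_2+b_2^*f=b_2^*f .
\]
The matrix $b_1^*e_1=e_1^*a_1^*e_1$ is non-singular. Define
\[
T=\Theta_1\Theta_2^\dagger
+e_1(b_1^*e_1)^{-1}b_2^*(I-\Theta_2\Theta_2^\dagger),\qquad
U=(\gamma-a_1^*T)a_2^{-1}.
\]
Then $T\Theta_2=\Theta_1$ and $b_1^*T=b_2^*$. Together with the
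identities for $\gamma$, this gives
\begin{equation}\label{TU}
\begin{aligned}
Te_2&=e_1,&\quad T^*b_1&=b_2,&\quad TJ_2b_2&=0,\\
Ub_2&=b_1,& U^*e_1&=e_2,& UJ_2e_2&=0 .
\end{aligned}
\end{equation}
Also $\ran T\subset\ran\Theta_1$ and
$\ran U\subset\ran\gamma+\ran(a_1^*e_1)$. So the subspace
$\mathcal E=\ran T+\ran U$ of $\C^{n_1}$ has dimension at most $5p$.

\emph{Step 3: the state space.} By \eqref{TU}, the Hermitian matrix
\[
N=J_2-T^*UJ_2-J_2U^*T
\]
annihilates $e_2$ and $J_2b_2$. Write $N=X_0^*J_0X_0$, where $J_0$ is a
symmetry of size $h=\rank N\leq n_2-2p$ and $\ker X_0=\ker N$. On
$\mathcal E\oplus\C^{n_1}\oplus\C^h$ put
$J=\diag\{J_{\mathcal E},J_0\}$ and
\[
\iota=\begin{pmatrix}0\\I\\0\end{pmatrix},\qquad
X=\begin{pmatrix}UJ_2\\T\\X_0\end{pmatrix},\qquad
Y=JXJ_2=\begin{pmatrix}TJ_2\\U\\J_0X_0J_2\end{pmatrix}.
\]
This space has dimension at most $q_1+q_2+13p$. We have $X^*JX=J_2$, and
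therefore, using \eqref{TU},
\begin{equation}\label{XY}
X^*Y=I,\qquad Xe_2=\iota e_1,\qquad Yb_2=\iota b_1 .
\end{equation}

\emph{Step 4: the realization.} Let
$G=\begin{pmatrix}\tilde\iota&\tilde X\end{pmatrix}$ and
$G'=\begin{pmatrix}\tilde\iota M_1&\tilde YM_2\end{pmatrix}$. The
definition of $U$ and \eqref{TU} give
$\tilde UM_2+M_1^*\tilde T=\Gamma$. Hence
\[
G^*G'+(G')^*G=Q .
\]
As $Q\geq0$, it follows that $\ker G\subset\ker Q$. By \eqref{match},
\eqref{MV} and \eqref{XY}, both $G$ and $G'$ vanish on $\ker Q$. So
$M_0(Gz)=G'z$ defines a linear map on $\ran G$, and $\re y^*M_0y>0$ for
every non-zero $y\in\ran G$.

Write $M_0=\binom{M_{11}}{M_{21}}$ with respect to
$\ran G\oplus(\ran G)^\perp$, and extend it to the strictly accretive
matrix
\[
M=\begin{pmatrix}M_{11}&-M_{21}^*\\M_{21}&I\end{pmatrix}.
\]
Then $M\tilde\iota=\tilde\iota M_1$, $M\tilde X=\tilde YM_2$ and
$JX=YJ_2$. By Observation \ref{Basic}(iii), $F_{M,I}=P$ and
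$F_{M,J}=\Psi$.
\end{proof}

We close this section with the translation to the bidisk. Here the
functions may have poles at infinity, which are counted in the degree.
The point of the statement is the bound on $n$, which does not depend on
how close the norms of the data are to one.

\begin{corollary}
Let $f,g$ be $p\times p$-valued rational functions, analytic and of norm
less than one on the unit circle. Assume that $f$ has no poles in the
unit disk, and that $f(1)=g(1)$ and $f(-1)=g(-1)$. Then for some
$\nu\leq n\leq\deg f+\deg g+13p$ there is a strict contraction
$V=(V_{ij})_{i,j=1}^2$ on $\C^n\oplus\C^p$ such that
\[
\varphi(z,w)=V_{22}+V_{21}Z(I-V_{11}Z)^{-1}V_{12},\qquad
Z=\diag\{zI_\nu,wI_{n-\nu}\},
\]
satisfies $\varphi(z,z)=f(z)$ and $\varphi(z,1/z)=g(z)$. In particular,
$\varphi$ is analytic and of norm less than one on the closed bidisk.
\end{corollary}

\begin{proof}
With $z=\frac{1-s}{1+s}$ put $P=(I-f)(I+f)^{-1}$ and
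$\Psi=(I-g)(I+g)^{-1}$. The degrees are preserved, and Theorem
\ref{Strict} provides a strictly accretive $M$ and
$J=\diag\{I_\nu,-I_{n-\nu}\}$. Then $V=(I-M)(I+M)^{-1}$ is a strict
contraction. If $M(x,u)=(-\Sigma x,y)$, then $V$ maps
$((I-\Sigma)x,u+y)$ to $((I+\Sigma)x,u-y)$. Hence the value of $\varphi$
at $Z=(I-\Sigma)(I+\Sigma)^{-1}$ maps $u+y$ to $u-y$. Now take
$\Sigma=sI$ and $\Sigma=sJ$.
\end{proof}

\section{Concluding remarks}\label{Sec:8}

We mention one consequence and three questions which remain open.

\medskip\noindent
1. Model order reduction\\
Deleting states from an accretive realization preserves positivity.
Lemma \ref{Border} and Proposition \ref{Embed} show that, without
minimality, it preserves little else. If $D+D^*>0$, any accretive
realization with block $D$ is obtained by deleting at most $\deg P+p$
states from an accretive realization of any prescribed $P\in\Pos$ with
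$P(\infty)=D$.

\medskip\noindent
2. Minimal realizations\\
Theorem \ref{Main} gives the worst case of the least dimension, and not
its value for an individual pair. In particular, we have not described
the pairs for which both realizations in \eqref{pair} can be minimal.

\medskip\noindent
3. The open cone\\
We do not claim that the term $13p$ in Theorem \ref{Strict} is optimal.
It would be of interest to find the counterpart of Theorem
\ref{Main}(IV) for strict replicas.

\medskip\noindent
4. Real functions\\
The pair in Section \ref{Sec:6} has its poles on opposite halves of the
imaginary axis, which is impossible with real coefficients. The worst
case among real functions may therefore be smaller.

\end{document}
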